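\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}

\title{Restarted Averaging is Optimal in Smooth Nonconvex-Nonconcave\\ Saddle Point Problems with a Minty Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth nonconvex-nonconcave saddle point problems that satisfy the Minty condition or its weak form. On such problems the extragradient (EG) algorithm reaches gradient norm $O(T^{-1/2})$ in $T$ steps, and to our knowledge no faster dimension-free first-order rate was known. We show that when the Hessian is Lipschitz, periodically restarting EG from an average of its iterates improves the rate to $O(T^{-2/3})$. With noisy gradients it improves the rate from $O(T^{-1/4})$ to $O(T^{-1/3})$. We also prove a lower bound for all randomized first-order algorithms, which matches these rates up to a constant factor in the smoothness constants, the initial distance, the noise level and the accuracy. The same lower bound shows that without a Lipschitz Hessian no algorithm improves on EG. For this class of problems, these results answer the question of Golowich, Pattathil, Daskalakis and Ozdaglar of whether averaging provably helps beyond the convex-concave case.
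\end{abstract}

\section{Introduction}
This paper is about the saddle point problem
\begin{equation}\label{eq:main}
\min_{x}\ \max_{y}\ f(x,y),
\end{equation}
where $f$ is smooth but need not be convex in $x$ or concave in $y$. We write $z=(x,y)\in\R^d$ and $F(z)=(\nabla_xf(z),-\nabla_yf(z))$, and we look for a point at which $\|F\|$ is small.

For convex-concave $f$, the value of averaging is well understood. The averaged iterate of the extragradient (EG) algorithm \cite{Kor76} has primal-dual gap $O(1/T)$ \cite{Nem04}. Golowich, Pattathil, Daskalakis and Ozdaglar \cite{GPDO20} proved that its last iterate has gap and gradient norm $\Theta(1/\sqrt T)$ in the worst case over functions with Lipschitz gradient and Hessian. Averaging also helps in the training of generative adversarial networks \cite{Yaz19,Cha21}, where Jensen's inequality, the usual reason for its success, does not apply. This led the authors of \cite{GPDO20} to ask whether a benefit of averaging can be proved for nonconvex-nonconcave problems.

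Min-max problems without any structure are intractable \cite{DSZ21}. A standard structural assumption is the \emph{Minty condition}: there is a point $z^*$ with
\begin{equation}\label{eq:minty}
\ip{F(z)}{z-z^*}\ge 0\qquad\text{for all } z.
\end{equation}
The \emph{weak Minty condition} \cite{DDJ21} replaces the right-hand side by $-\rho\|F(z)\|^2$. These conditions compare each point with $z^*$ only, so $f$ may have curvature of the wrong sign in both variables. A long line of work has enlarged the range of $\rho$ that can be handled. The complexity has stayed at that of EG: $O(\ep^{-2})$ exact gradients, or $O(\ep^{-4})$ noisy ones, to reach $\|F\|\le\ep$.

We show that, under the two smoothness assumptions of \cite{GPDO20}, averaging lowers both exponents.

\begin{theorem}[Rate of restarted averaging; informal version of Theorems \ref{thm:ub} and \ref{thm:con}]\label{thm:ub-inf}
Suppose $f$ has Lipschitz gradient and Hessian and satisfies the Minty condition, or the weak Minty condition with $\rho$ below the inverse Lipschitz constant of the gradient. Then EG with restarts from an average finds a point with $\|F\|\le\ep$ using $O(\ep^{-3/2})$ exact gradients, or $O(\ep^{-3})$ noisy ones. For constrained Minty problems with exact gradients, $O(\ep^{-3/2})$ queries bring the gap below $\ep$.
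\end{theorem}

Without averaging, EG needs $\Omega(\ep^{-2})$ steps on this class, because the class contains the bilinear functions of \cite{GPDO20}. So the benefit of averaging is polynomial. Our second result says that no other technique gives a larger one.

\begin{theorem}[Optimality; informal version of Theorem \ref{thm:lb}]\label{thm:lb-inf}
No randomized first-order algorithm improves on the rates of Theorem \ref{thm:ub-inf}. If the Hessian is not assumed to be Lipschitz, every such algorithm needs $\Omega(\ep^{-2})$ exact gradients, or $\Omega(\ep^{-4})$ noisy ones.
\end{theorem}

Together, the two theorems determine the dimension-free first-order complexity of unconstrained Minty problems up to an absolute constant. Let $L$ and $\Lambda$ be the Lipschitz constants of the gradient and the Hessian, $D$ the initial distance to $z^*$, and $\sigma^2$ the variance of the noise. For small $\ep$ the number of queries is as follows.
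\begin{center}
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{l|c|c|c}
Smoothness & Complexity & Upper bound & Lower bound\\\hline
gradient only & $\Theta\Big(\dfrac{L^2D^2}{\ep^2}+\dfrac{L^2\sigma^2D^2}{\ep^4}\Big)$ & EG (known) & Theorem \ref{thm:lb}\\
gradient and Hessian & $\Theta\Big(\dfrac{L\sqrt\Lambda\,D^2}{\ep^{3/2}}+\dfrac{\Lambda\sigma^2D^2}{\ep^3}\Big)$ & Theorem \ref{thm:ub} & Theorem \ref{thm:lb}
\end{tabular}
\end{center}

The upper bound has a simple explanation. Under \eqref{eq:minty}, no step of EG increases the distance to $z^*$. The squared distance from an average of iterates to $z^*$ equals their average squared distance to $z^*$ \emph{minus their variance}. So if the iterates of an epoch are spread out, restarting from their average makes a large amount of progress. If they are concentrated, then $F$ is nearly affine on them, and $F$ at the average is close to the average of $F$. The latter is small because the updates telescope. Thus the convexity of the squared distance takes over the role of the convexity of $f$.

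\subsection{Related work}
\paragraph{Upper bounds under Minty conditions.}
The $O(\ep^{-2})$ bound for EG under \eqref{eq:minty} follows from Korpelevich's inequality; see \cite{DL15}, and \cite{IJOT17,Mer19} for the stochastic case. The weak Minty condition was introduced in \cite{DDJ21}, and the admissible range was extended to $\rho<1/L$ in \cite{Pet22,AKW24,Pet25}. Our single-step estimate (Lemma \ref{lem:step}) is a version of the estimates in those papers. Methods that query the Jacobian of $F$ need $O(\ep^{-1})$ iterations \cite{LJ22,VB23}, and there is an ellipsoid method whose cost is polynomial in $d$ and $\log(1/\ep)$ \cite{AFSZ25}. First-order methods based on anchoring need $O(\ep^{-1})$ queries \cite{YR21,LK21}, but their analyses require an inequality for all \emph{pairs} of points. Schedules of long steps accelerate EG on biaffine problems \cite{WZCL26}.

\paragraph{Averaging and restarts.}
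Restarting from the average is a standard device for sharp convex-concave problems \cite{AHLL23}. Our algorithm is also close to Lookahead-minmax \cite{Cha21}. The analysis of Lookahead in \cite{PXC23} treats interpolation as a way to stabilize the iterates, and does not go beyond the $1/\sqrt T$ rate. In nonconvex \emph{minimization}, it is well known that a Lipschitz Hessian speeds up first-order methods \cite{CDHS17}. The idea of comparing the gradient at an average with the average gradient is used in that setting in \cite{FLZ19,LL23,CMO23}. Those arguments measure progress by the decrease of $f$, which is not available here.

\paragraph{Lower bounds.}
The $\Omega(1/\sqrt T)$ bound of \cite{GPDO20} applies to stationary linear iterations and excludes averaging by design. For unrestricted first-order algorithms on Minty problems, the best bound we know of is $\Omega(\ep^{-1})$, inherited from the convex-concave case \cite{YR21}. Our hard functions build on the gates of Carmon, Duchi, Hinder and Sidford \cite{CDHS20}. Linear chains have been placed between such gates in \cite{SH19,CDHS21,LTZJ21}; see \cite{PZL26,WGY26} for recent lower bounds for nonconvex-concave problems. Our noisy oracle follows \cite{Arj23}. These constructions are designed for an initial gap in function value and do not impose \eqref{eq:minty}.

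Two further ingredients are needed here. The first is a gate that respects the Minty condition everywhere. The second concerns randomized algorithms. The usual argument hides each link of the chain inside a small flat region. A Lipschitz Hessian leaves no room for such regions in the linear links, and the first-order bounds of \cite{CDHS21} are indeed for deterministic algorithms. We hide each linear link behind its own random rotation instead.

\paragraph{Outline.} Section \ref{sec:prelim} states the assumptions and the oracle model. Section \ref{sec:lb} proves the lower bound of Theorem \ref{thm:lb-inf}. Section \ref{sec:ub} describes the algorithm and proves Theorem \ref{thm:ub-inf}. The supporting lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.} We use $\|\cdot\|$ for the Euclidean norm and for the induced norms of linear and multilinear maps. The Jacobian of $F$ is $\partial F$, and $P_W$ is the orthogonal projection onto a subspace $W$. The initial point is $z^{(0)}$. Our upper bounds hold for any operator $F:\R^d\to\R^d$ that satisfies the following assumptions, whether or not it comes from a function $f$.

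\begin{assumption}\label{as:L}
$\|F(z)-F(z')\|\le L\|z-z'\|$ for all $z,z'$.
\end{assumption}
\begin{assumption}\label{as:Lam}
$\|\partial F(z)-\partial F(z')\|\le\Lambda\|z-z'\|$ for all $z,z'$. The value $\Lambda=\infty$ is allowed and means that this assumption is dropped.
\end{assumption}
\begin{assumption}\label{as:minty}
There is a point $z^*$ with $\|z^{(0)}-z^*\|\le D$ such that $\ip{F(z)}{z-z^*}\ge-\rho\|F(z)\|^2$ for all $z$. If $\rho=0$, we call $z^*$ a \emph{Minty point}.
\end{assumption}

The first two are the assumptions of \cite{GPDO20}. The third replaces monotonicity, and it holds with $\rho=0$ for every convex-concave $f$ that has a saddle point within distance $D$ of $z^{(0)}$.

\begin{definition}[First-order algorithm]
An \emph{oracle with variance $\sigma^2$} answers a query $z$ with a random vector $\hat F(z)$. Conditionally on the past, $\E\hat F(z)=F(z)$ and $\E\|\hat F(z)-F(z)\|^2\le\sigma^2$. A \emph{first-order algorithm} chooses each query, and its output, as an arbitrary measurable function of the earlier answers and of its own randomness.
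\end{definition}

For unconstrained problems we measure the quality of $z$ by $\|F(z)\|$, the square root of the Hamiltonian of \cite{GPDO20}. For constrained problems we use the following quantity.

\begin{definition}[Gap]
For a compact convex set $\Z$ and $z\in\Z$, let $\Gap_\Z(z)=\max_{u\in\Z}\ip{F(z)}{z-u}$.
\end{definition}

If $f$ is convex-concave and $\Z$ is a product set, this is an upper bound on the primal-dual gap.

For $0<\ep\le\min\{LD,\Lambda D^2\}$, our bounds are expressed through
\begin{equation}\label{eq:Q}
r=\max\Big\{\frac{\ep}{L},\sqrt{\frac{\ep}{\Lambda}}\Big\}\le D,
\qquad
Q(\ep)=\frac{D^2}{r^2}\Big(\frac{Lr}{\ep}+\frac{\sigma^2}{\ep^2}\Big).
\end{equation}
On any ball of radius $r$, the operator $F$ is within $\ep$ of an affine map. The number $Q(\ep)$ is the smaller of the two expressions in the table above. Both the upper and the lower bound have $\Theta(D^2/r^2)$ stages, and the second factor in $Q(\ep)$ is the cost of one stage.

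\section{Lower bound for first-order algorithms}\label{sec:lb}
We begin by describing the hard functions. They consist of $N$ blocks. Each block is a bilinear chain of length $\ell$, and consecutive blocks are joined by a nonconvex gate. With $C_1\ge4$ an absolute constant to be fixed later, set
\begin{equation}\label{eq:par}
\tau=C_1r,\qquad \ell=\Big\lfloor\frac{L\tau}{4\ep}\Big\rfloor\ge1,\qquad N=\Big\lfloor\frac{D^2}{48\tau^2}\Big\rfloor,\qquad z^{(0)}=0 .
\end{equation}

\paragraph{The chains.} Let $M$ be a large integer. For $1\le j\le N$, the vector $x$ has components $x_{j,0},\dots,x_{j,\ell}\in\R^M$, and $y$ has components $y_{j,1},\dots,y_{j,\ell}\in\R^M$. Fix unit vectors $u_{j,0}\in\R^M$ and orthogonal $M\times M$ matrices $U_{j,1},\dots,U_{j,\ell}$, and put $u_{j,i}=U_{j,i}u_{j,i-1}$. We call the $u_{j,i}$ the \emph{hidden vectors}. Let $\omega_0=\omega_\ell=\ell^{-1/2}$, let $\omega_i=1$ for $0<i<\ell$, and define the linear map $B$ by
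\[
(Bx)_{j,i}=\omega_i\,x_{j,i}-\omega_{i-1}\,U_{j,i}\,x_{j,i-1},\qquad 1\le i\le\ell .
\]
The entrance and the exit of block $j$ are measured by
\[
q_j(x)=\ip{u_{j,0}}{x_{j,0}}/\tau,\qquad p_j(x)=\ip{u_{j,\ell}}{x_{j,\ell}}/\tau,\qquad\text{with the convention } p_0\equiv2 .
\]

\paragraph{The gates.} Fix $C^\infty$ functions $\Psi,\Phi,\Theta:\R\to[0,\infty)$ with the following properties.
\begin{itemize}
\item $\Psi$ is nondecreasing, $\Psi=0$ on $(-\infty,1]$, and $\Psi=1$ on $[2,\infty)$.
\item $\Phi$ is nondecreasing, $\Phi'\ge1$ on $[-2,3]$, and $\Phi'=0$ outside $(-3,4)$.
\item $\Theta$ is nonincreasing, $\Theta'=-1$ on $(-\infty,-2]$, and $\Theta=0$ on $[-1,\infty)$.
\end{itemize}
Let $G(p,q)=\Theta(q)-\Psi(p)\Phi(q)$. Its derivatives of every positive order are bounded, and
\begin{align}
&\partial_pG\le0,\qquad\partial_qG\le0,\qquad (p-4)\,\partial_pG\ge0,\qquad(q-4)\,\partial_qG\ge0,\label{eq:G1}\\
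&\partial_qG(p,q)\le-1\quad\text{if $p\ge2$ and $q\le3$},\label{eq:G2}\\
&G(p,q)=0\quad\text{if $|p|<1$ and $|q|<1$}.\label{eq:G3}
\end{align}
Put $g_j(x)=3\ep\tau\,G(p_{j-1}(x),q_j(x))$ and $g=\sum_{j=1}^Ng_j$.

\paragraph{The function.} A query of huge norm could open many gates at once, so we switch the gates off far from the origin. Let $\chi:[0,\infty)\to[0,1]$ be $C^\infty$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $H$ be $C^\infty$ and convex, with $H=0$ on $[0,1]$ and $H'=1$ on $[2,\infty)$. For $A,R>0$, write $\chi_R(x)=\chi(\|x\|/R)$ and define
\begin{equation}\label{eq:hard}
f(x,y)=\frac L4\ip{y}{Bx}+h(x),\qquad h(x)=\chi_R(x)\,g(x)+AR\,H(\|x\|/R).
\end{equation}

\subsection{Query lower bound}
\begin{theorem}[Query lower bound]\label{thm:lb}
There is an absolute constant $c>0$ with the following property. Let $L,D>0$, $\Lambda\in(0,\infty]$, $\sigma\ge0$ and $0<\ep\le c\min\{LD,\Lambda D^2\}$. In a sufficiently large dimension, depending only on these parameters, consider any first-order algorithm that makes at most $c\,Q(\ep)$ queries. Then there is a $C^\infty$ function $f$ whose operator satisfies Assumptions \ref{as:L}--\ref{as:minty} with $\rho=0$, and an oracle with variance $\sigma^2$, for which the output $\hat z$ satisfies
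\[
\Pr\big[\,\|F(\hat z)\|>\ep\,\big]\ge 3/4 .
\]
\end{theorem}

The theorem places no restriction on the norms of the queries or on the subspace in which they lie. It also gives a lower bound for the gap. Let $\Z$ be the product of the balls of radius $2D$ about the origin in $x$ and in $y$. By \eqref{eq:minty}, every $z\in\Z$ satisfies
\begin{equation}\label{eq:gaplb}
\Gap_\Z(z)\ge\ip{F(z)}{z}+2D\|F(z)\|\ge\ip{F(z)}{z^*}+2D\|F(z)\|\ge D\|F(z)\| .
\end{equation}

The proof uses two lemmas. The first shows that \eqref{eq:hard} belongs to our class, and that any approximate solution is correlated with the last hidden vector.

\begin{lemma}\label{lem:hard}
There are absolute constants $C_1\ge4$ and $C_2>0$ such that, if $N\ge1$, one can choose $A$ and $R$ depending only on $L,\Lambda,D,\ep$ so that the following hold for all $M$, $u_{j,0}$ and $U_{j,i}$.
\begin{enumerate}
\item The operator of \eqref{eq:hard} satisfies Assumptions \ref{as:L}--\ref{as:minty} with $\rho=0$.
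\item If $\|F(x,y)\|\le\ep$, then $\|x\|<2R$ and $p_N(x)\ge2$.
\item $\|\nabla(\chi_Rg_j)(x)\|\le C_2\ep$ for all $j$ and $x$.
\end{enumerate}
\end{lemma}

The second lemma concerns the following \emph{revealing game}. The $u_{j,0}$ are uniform on the sphere and the $U_{j,i}$ are Haar distributed, all independently. The hidden vectors are ordered as $u_{1,0},u_{1,1},\dots,u_{1,\ell},u_{2,0},\dots,u_{N,\ell}$. A sequence of coins $\xi_1,\dots,\xi_T\in\{0,1\}$ is fixed. Step $t$ has two parts.
\begin{enumerate}
\item[(i)] The player chooses $(x,y)$ and is told $U_{j,i}x_{j,i-1}$ and $U_{j,i}^\top y_{j,i}$ for all $j,i$.
\item[(ii)] The first hidden vector that has not yet been revealed, if there is one, is revealed. The only exception is when this vector is some $u_{j,0}$ and $\xi_t=0$; then nothing is revealed.
\end{enumerate}

\begin{lemma}\label{lem:hidden}
Let $\nu=2T+1<M$ and $0\le t\le T$. Suppose the hidden vector $u$ is not revealed in the first $t$ steps. If $e\in\R^M$ is determined by the player's view of these steps and $\|e\|\le1$, then
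\[
\E\ip{e}{u}^2\le\frac{(T+1)(\ell+1)\,\nu}{M-\nu}.
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lb}.

\begin{proof}[Proof of Theorem \ref{thm:lb}]
We have $r\le\sqrt c\,D$, so $N\ge1$ when $c$ is small. Draw $f$ with the random $u_{j,0}$ and $U_{j,i}$ of the revealing game.

\emph{The oracle.} Let $J(x)$ be the largest $j$ such that $|p_{j-1}(x)|\ge1$ or $|q_j(x)|\ge1$. It exists because $p_0=2$. Define $\beta\in(0,1]$ by $1/\beta=1+\sigma^2/(C_2\ep)^2$, and let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(\beta)$ coins. The answer to the $t$th query is
\[
\hat F(x,y)=F(x,y)+\Big(\frac{\xi_t}{\beta}-1\Big)\big(\nabla(\chi_Rg_j)(x),\,0\big)\qquad\text{with } j=J(x).
\]
This is unbiased. By item 3 of Lemma \ref{lem:hard}, its variance is at most $(1/\beta-1)(C_2\ep)^2=\sigma^2$.

\emph{Simulation.} Play the revealing game with the same coins. Call the $t$th query \emph{harmless} if either $\|x\|\ge3R$, or $|\ip{u_{j,i}}{x_{j,i}}|<\tau$ for every $u_{j,i}$ not revealed before step $t$. We claim that the answer to a harmless query can be computed from the coins and the player's view after step $t$.

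The bilinear term is determined by part (i) of the step, and the term with $H$ is known. If $\|x\|\ge3R$, nothing else contributes. Suppose $\|x\|<3R$. If all the $u_{j,0}$ were revealed before step $t$, then every $g_j$ is known. Otherwise let $j^\circ$ be the first $j$ for which $u_{j,0}$ was not. The functions $g_j$ with $j<j^\circ$ involve only revealed vectors. Those with $j>j^\circ$ vanish near $x$ by \eqref{eq:G3}. Moreover $J(x)\le j^\circ$, and $J(x)$ is determined by the revealed vectors. If $J(x)<j^\circ$, then $g_{j^\circ}$ also vanishes near $x$. If $J(x)=j^\circ$, then $|p_{j^\circ-1}|\ge1$, so $u_{j^\circ,0}$ is the next vector to be revealed. In this case $g_{j^\circ}$ enters $\hat F$ with the coefficient $\xi_t/\beta$. So either it is absent, or $u_{j^\circ,0}$ is revealed in this step. This proves the claim.

Run the algorithm for $T$ steps against the answers computed by this rule, treating every query as if it were harmless. Regard the output as query $T+1$. The simulated run agrees with the real one if all of its queries are harmless. Condition on the coins and on the randomness of the algorithm. Apply Lemma \ref{lem:hidden} with $e=x_{j,i}/(3R)$ if $\|x\|<3R$, and with $e=0$ otherwise. By Markov's inequality and a union bound, the probability that some simulated query is not harmless is at most
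\[
(T+1)\,N(\ell+1)\cdot\frac{9R^2}{\tau^2}\cdot\frac{(T+1)(\ell+1)\nu}{M-\nu}.
\]
We choose $M$ so large that this is at most $1/8$.

\emph{Counting steps.} Revealing $u_{N,\ell}$ takes at least $N(\ell+1)$ steps, and at least $N$ coins equal to $1$. Let $T\le\max\{N\ell,\,N/(8\beta)\}$. By Markov's inequality, $u_{N,\ell}$ is revealed with probability at most $1/8$. So with probability at least $3/4$ the two runs agree, the output $(\hat x,\hat y)$ is harmless, and $u_{N,\ell}$ is not revealed. On this event $\|\hat x\|\ge3R$ or $p_N(\hat x)<1$, and item 2 of Lemma \ref{lem:hard} gives $\|F(\hat z)\|>\ep$. By averaging, the same probability bound holds for some fixed choice of the $u_{j,0}$ and $U_{j,i}$. Finally, \eqref{eq:par} gives $N=\Omega(D^2/r^2)$ and $\ell=\Omega(Lr/\ep)$, and $1/\beta=\Omega(\sigma^2/\ep^2)$. Hence $\max\{N\ell,N/(8\beta)\}\ge c\,Q(\ep)$.
\end{proof}

\section{Upper bound for extragradient with restarted averaging}\label{sec:ub}
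In this section $\tilde F(z)$ denotes the mean of $m$ oracle answers at $z$, so $\tilde F=F$ if $\sigma=0$. A \emph{step} from $z$, with step sizes $\gamma,\eta$ and $k$ extrapolations, produces two points $w$ and $z'$:
\begin{equation}\label{eq:step}
w^0=z,\qquad w^i=z-\gamma\tilde F(w^{i-1})\ \ (1\le i\le k),\qquad w=w^k,\qquad z'=z-\eta\tilde F(w).
\end{equation}
For $k=1$ and $\gamma=\eta$ this is EG, which suffices when $\rho=0$. The extra parameters are there only to cover the whole range $\rho<1/L$.

The algorithm runs $S$ epochs of $K$ steps each, beginning with $a_0=z^{(0)}$. Epoch $s\in\{0,\dots,S-1\}$ starts at $z_0=a_s$. For $t=0,\dots,K-1$, it takes a step from $z_t$ and obtains $w_t$ and $z_{t+1}$. It then forms the averaged iterate $\bar w_s$ and the next starting point $a_{s+1}$:
\begin{equation}\label{eq:restart}
\bar w_s=\frac1K\sum_{t=0}^{K-1}w_t,
\qquad
a_{s+1}=\frac13\Big(z_0+\frac1K\sum_{t=0}^{K-1}z_t+z_K\Big).
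\end{equation}
The algorithm stores a constant number of vectors and makes $(k+1)SKm$ queries.

\begin{theorem}\label{thm:ub}
Suppose Assumptions \ref{as:L}--\ref{as:minty} hold with $0\le\rho<1/L$. There are values of $\gamma L$, $\eta L$ and $k$, and a constant $C$, all depending only on $\rho L$, such that for all $S,K,m\ge1$,
\begin{equation}\label{eq:ub}
\frac1S\sum_{s=0}^{S-1}\E\|F(\bar w_s)\|\le C\left[\frac{LD}{K\sqrt S}+\frac{\sigma}{\sqrt{Km}}+\Lambda\Big(\frac{D^2}{S}+\frac{K\sigma^2}{mL^2}\Big)\right].
\end{equation}
The term with $\Lambda$ is absent if $K=1$. For $\rho=0$ one can take $k=1$ and $\gamma=\eta=1/(10L)$.

Moreover, for $0<\ep\le\min\{LD,\Lambda D^2\}$, one can choose $S,K,m$ so that the algorithm makes $O(Q(\ep))$ queries and $\E\|F(\bar w_s)\|\le\ep$ for a uniformly random epoch $s$.
\end{theorem}

With exact gradients, the best $\bar w_s$ can be identified with one more query per epoch. The choice $K=\lceil T^{1/3}\rceil$, $S=\lceil T^{2/3}\rceil$, $m=1$ requires no knowledge of $\Lambda$ or $D$. It uses $O(T)$ queries and gives
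\[
\min_s\|F(\bar w_s)\|=O\Big(\frac{LD+\Lambda D^2}{T^{2/3}}\Big).
\]

\paragraph{Remark.} Neither the averaging nor the restarts can be dropped, and the range of $\rho$ is natural.
\begin{itemize}
\item Let $f(x,y)=Lxy/\sqrt T$ with $T\ge2$, as in \cite{GPDO20}. An EG step of any size up to $1/L$ multiplies $\|z\|$ by at least $1-1/T$. So from $\|z^{(0)}\|=D$, each of the first $T$ iterates has $\|F\|\ge LD/(4\sqrt T)$.
\item On $\R^3$ let $F(z)=\big(z_2/\sqrt T,\,-z_1/\sqrt T,\,\varphi(z_1^2+z_2^2)\tanh z_3\big)$, where $\varphi\ge0$ is smooth, equals $1$ near $0$ and vanishes on $[1/16,\infty)$. The origin is a Minty point. Start EG at $(1,0,1)$ with a fixed step size $\eta\le1$. By the previous item, the third coordinate does not move for $T$ steps. The first two coordinates of the averaged iterate are $O(1/(\eta\sqrt T))$, by telescoping. So without restarts the averaged iterate has $\|F\|\ge\tanh1$ for large $T$.
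\item Let $F(z)=U(z-e_d)$, where $U$ is the cyclic shift of the standard basis. Then $L=\rho=1$ and $\Lambda=0$. An algorithm that starts at $0$ and stays in the span of the answers needs $d$ queries to reach $\|F\|<1$.
\end{itemize}

\subsection{Constrained problems}
Before proving Theorem \ref{thm:ub}, we state its counterpart for a compact convex set $\Z$ with projection $\Pi_\Z$. We use exact values of $F$ and the projected EG step
\begin{equation}\label{eq:peg}
w=\Pi_\Z\big(z-\gamma F(z)\big),\qquad z'=\Pi_\Z\big(z-\gamma F(w)\big),\qquad\gamma=1/(2L),
\end{equation}
with the same restarts \eqref{eq:restart}. This result can be stated without assuming the Minty condition: the algorithm either succeeds or refutes it. Alternatives of this type appear in \cite{AFPS22,AFSZ25}.

\begin{theorem}\label{thm:con}
Let $\Z$ have diameter at most $D$, let $z^{(0)}\in\Z$, and suppose Assumptions \ref{as:L} and \ref{as:Lam} hold on $\Z$. Then at least one of the following holds.
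\begin{enumerate}
\item For some epoch $s$,\quad $\displaystyle\Gap_\Z(\bar w_s)\le\frac{6LD^2}{K\sqrt S}+\frac{(8L+4\Lambda D)D^2}{S}$.
\item There is a probability distribution on the points $w$ visited by the algorithm such that $\E_w\ip{F(w)}{w-u}<0$ for every $u\in\Z$.
\end{enumerate}
In particular, if some $z^*\in\Z$ satisfies \eqref{eq:minty} on $\Z$, then item 1 holds, and $O(T)$ queries give gap $O((L+\Lambda D)D^2T^{-2/3})$.
\end{theorem}

The exponent $2/3$ is optimal by Theorem \ref{thm:lb} and \eqref{eq:gaplb}. The proof is in Appendix \ref{app:con}.

\subsection{Proof of Theorem \ref{thm:ub}}
We first show that the variances of all the epochs sum to $O(D^2)$, up to the effect of noise. We then bound $\|F(\bar w_s)\|$ in terms of the variance of epoch $s$. Assumption \ref{as:minty} enters only through the following lemma, which is proved in Appendix \ref{app:step}.

\begin{lemma}\label{lem:step}
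Suppose Assumptions \ref{as:L} and \ref{as:minty} hold with $0\le\rho<1/L$. There are values of $\gamma L$, $\eta L$ and $k$, and constants $c_0,C_0>0$, all depending only on $\rho L$, such that the step \eqref{eq:step} from any point $z$ satisfies
\[
\E\|z'-z^*\|^2+c_0\,\E\|w-z\|^2\le\|z-z^*\|^2+\frac{C_0\sigma^2}{mL^2}.
\]
For $\rho=0$ one can take $k=1$ and $\gamma=\eta=1/(10L)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
For epoch $s$, write $a=a_{s+1}$ and define
\begin{equation}\label{eq:VP}
V_s=\|z_0-a\|^2+\frac1K\sum_{t<K}\|z_t-a\|^2+\|z_K-a\|^2,
\qquad
X_s=\sum_{t<K}\|w_t-z_t\|^2 .
\end{equation}
By \eqref{eq:restart}, $a$ is the mean of the $z_t$ under the weights in $V_s$, and these weights sum to $3$. So for every point $u$,
\begin{equation}\label{eq:var}
3\|a_{s+1}-u\|^2+V_s=\|z_0-u\|^2+\frac1K\sum_{t<K}\|z_t-u\|^2+\|z_K-u\|^2 .
\end{equation}
Take $u=z^*$. By Lemma \ref{lem:step}, $\E\|z_t-z^*\|^2\le\E\|a_s-z^*\|^2+C_0K\sigma^2/(mL^2)$ for all $t\le K$. For $t=K$ we may also subtract $c_0\E X_s$ on the right. Therefore
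\[
\E[V_s+c_0X_s]\le3\,\E\|a_s-z^*\|^2-3\,\E\|a_{s+1}-z^*\|^2+\frac{2C_0K\sigma^2}{mL^2}.
\]
Summing over the epochs gives
\begin{equation}\label{eq:budget}
\frac1S\sum_{s<S}\E[V_s+X_s]=O(\Delta),\qquad\text{where}\quad\Delta=\frac{D^2}{S}+\frac{K\sigma^2}{mL^2}.
\end{equation}

Next we bound $\|F(\bar w_s)\|$. From \eqref{eq:VP},
\begin{equation}\label{eq:spread}
\|z_0-z_K\|^2\le2V_s,
\qquad
\frac1K\sum_{t<K}\|w_t-\bar w_s\|^2\le\frac1K\sum_{t<K}\|w_t-a\|^2\le2(V_s+X_s).
\end{equation}
Expand each $F(w_t)$ to first order about $\bar w_s$. The linear terms sum to zero, so Assumption \ref{as:Lam} gives
\begin{equation}\label{eq:jensen}
\Big\|F(\bar w_s)-\frac1K\sum_{t<K}F(w_t)\Big\|\le\frac{\Lambda}{2K}\sum_{t<K}\|w_t-\bar w_s\|^2\le\Lambda(V_s+X_s).
\end{equation}
The left-hand side is zero if $K=1$. The updates telescope:
\[
\frac1K\sum_{t<K}F(w_t)=\frac{z_0-z_K}{\eta K}-\frac1K\sum_{t<K}\big(\tilde F(w_t)-F(w_t)\big).
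\]
The terms of the last sum are martingale differences with variance at most $\sigma^2/m$. Hence
\[
\E\|F(\bar w_s)\|\le\frac{\sqrt{2\,\E V_s}}{\eta K}+\frac{\sigma}{\sqrt{Km}}+\Lambda\,\E[V_s+X_s].
\]
Average over $s$, and use \eqref{eq:budget} and the concavity of the square root. This gives \eqref{eq:ub}, because $L\sqrt\Delta/K\le LD/(K\sqrt S)+\sigma/\sqrt{Km}$.

For the last claim, take $r$ from \eqref{eq:Q} and set
\[
S=\lceil D^2/r^2\rceil,\qquad K=\lceil Lr/\ep\rceil,\qquad m=\max\{1,\lceil\sigma^2/(K\ep^2)\rceil\}.
\]
Then $S\le2D^2/r^2$, $K\le2Lr/\ep$ and $Km\le K+\sigma^2/\ep^2$. So the algorithm makes $O(Q(\ep))$ queries. The first two terms in the bracket of \eqref{eq:ub} are at most $\ep$ each. If $K>1$, then $r>\ep/L$, so $\Lambda r^2=\ep$ and
\[
\Lambda\Delta\le\Lambda\big(r^2+K^2\ep^2/L^2\big)\le5\ep .
\]
Thus the bound in \eqref{eq:ub} is at most $7C\ep$. Replacing $\ep$ by $\ep/(7C)$ increases $Q$ by at most a constant factor.
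\end{proof}

\section{Conclusion and Future Work}
We have shown that averaging with restarts improves the complexity of EG on smooth Minty problems from $\ep^{-2}$ to $\ep^{-3/2}$, and that with noisy gradients it reaches $\ep^{-3}$ in place of $\ep^{-4}$. Both new rates are optimal among all first-order algorithms. The Lipschitz Hessian assumed in \cite{GPDO20} turned out to be unnecessary in the convex-concave case \cite{GLG22,COZ22}. Under the Minty condition it changes the optimal exponent.

One open question is whether more smoothness helps further, as it does in minimization \cite{CDHS17}. In Appendix \ref{app:smooth} we show that it does not help for general operators and algorithms that stay in the span of the answers, even if the derivatives of all orders are bounded. That example does not come from a function $f$, so the question remains open for \eqref{eq:main}. A second question is whether a schedule of long steps, such as those of \cite{WZCL26}, can reach the rate $T^{-2/3}$ on Minty problems without any averaging.

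\appendix

\section{Proofs for Theorem \ref{thm:lb}}\label{app:lb}
\subsection{Proof of Lemma \ref{lem:hard}}
All constants in this proof are independent of $M$, of the $u_{j,0}$ and of the $U_{j,i}$. We always take $R\ge2D$, so $R\ge\tau$. The operator of \eqref{eq:hard} has the components
\[
F_x=\tfrac L4B^\top y+\nabla h(x),\qquad F_y=-\tfrac L4Bx .
\]

\paragraph{Smoothness and item 3.} The $i$th derivative of $\chi_R$ has norm $O(R^{-i})$ and vanishes for $\|x\|\ge3R$. We also have $\|\nabla g_j\|=O(\ep)$ and $|g_j(x)|=O(\ep(\tau+\|x\|))$. The product rule gives item 3. It follows that $\|\nabla(\chi_Rg)\|\le A_0:=NC_2\ep$, and we set
\[
A=2(A_0+\ep).
\]

The linear functionals $\tau p_j$ and $\tau q_j$, $1\le j\le N$, are orthonormal, and each appears in at most one summand of $g$. So $\nabla^2g$ is block diagonal, and $\|\nabla^2g\|=O(\ep/\tau)$ and $\|\nabla^3g\|=O(\ep/\tau^2)$ with absolute constants. Recall that $\tau=C_1\max\{\ep/L,\sqrt{\ep/\Lambda}\}$. We fix $C_1$ so that these two norms are at most $L/4$ and $\Lambda/2$.

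The function $g$ grows at most linearly and has bounded derivatives. By the product rule, $\nabla^ih=\chi_R\nabla^ig+O(1/R)$ for $i=2,3$, uniformly in $x$, with a constant that depends only on $L,\Lambda,D,\ep$. Since $\|B\|\le2$, the bilinear term adds at most $L/2$ to $\|\nabla^2f\|$. So Assumptions \ref{as:L} and \ref{as:Lam} hold for large $R$.

\paragraph{The Minty condition.} Let $v_j$ be the vector with components $u_{j,i}/(\omega_i\sqrt\ell)$ in block $j$ and zero in the other blocks. Then
\[
Bv_j=0,\qquad\|v_j\|^2=\sum_{i=0}^\ell\frac1{\omega_i^2\ell}=2+\frac{\ell-1}{\ell}\le3 .
\]
Put $x^*=4\tau\sum_jv_j$ and $z^*=(x^*,0)$. Then $\|z^*\|^2\le48\tau^2N\le D^2$, and $p_j(x^*)=q_j(x^*)=4$ for $j\ge1$. Since $Bx^*=0$, the bilinear terms cancel:
\[
\ip{F(z)}{z-z^*}=\ip{\nabla h(x)}{x-x^*}.
\]
If $\|x\|\ge2R$, then $\nabla h=\nabla(\chi_Rg)+Ax/\|x\|$. The inner product is then at least $A(\|x\|-D)-A_0(\|x\|+D)$, which is nonnegative because $\|x\|\ge4D$. If $\|x\|<2R$, then
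\begin{equation}\label{eq:near}
\nabla h(x)=\nabla g(x)+\mu x,\qquad 0\le\mu\le A/R,
\end{equation}
where $\mu=0$ unless $\|x\|\ge R$. Hence $\mu\ip{x}{x-x^*}\ge0$. The quantity $\ip{\nabla g(x)}{x-x^*}$ is $3\ep\tau$ times a sum of terms $(p_{j-1}-4)\,\partial_pG$ and $(q_j-4)\,\partial_qG$, and these are nonnegative by \eqref{eq:G1}. This proves item 1.

\paragraph{Item 2.} Suppose $\|F(x,y)\|\le\ep$. Then
\begin{equation}\label{eq:small}
\|Bx\|\le4\ep/L,\qquad|\ip{\nabla h(x)}{v}|=|\ip{F_x}{v}|\le\ep\|v\|\quad\text{for all }v\in\ker B .
\end{equation}
After rotating each component of $x$ and $y$, we may take all $U_{j,i}$ to be the identity. So the smallest nonzero singular value of $B$ depends only on $\ell$. Hence the projection $x^\circ$ of $x$ onto $\ker B$ satisfies $\|x-x^\circ\|\le b$ for a number $b$ that does not depend on $R$ or $M$. If $\|x\|\ge2R$, then \eqref{eq:small} with $v=x^\circ-x^*$ gives
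\[
A(\|x\|-b-D)-A_0(\|x\|+D)\le\ep(\|x\|+D).
\]
By the choice of $A$, this says $\|x\|\le2b+3D$, which is false when $R\ge b+2D$. So $\|x\|<2R$, and \eqref{eq:near} applies.

Let $\alpha_{j,i}=\omega_i\sqrt\ell\,\ip{u_{j,i}}{x_{j,i}}$, so that $\alpha_{j,0}=\tau q_j$ and $\alpha_{j,\ell}=\tau p_j$. We have $\alpha_{j,i}-\alpha_{j,i-1}=\sqrt\ell\,\ip{u_{j,i}}{(Bx)_{j,i}}$. By the Cauchy--Schwarz inequality, \eqref{eq:small} and \eqref{eq:par},
\begin{equation}\label{eq:chain}
|\alpha_{j,i}-\tau q_j|\le\ell\,\|Bx\|\le\tau\qquad\text{for all } j,i.
\end{equation}
We show by induction that $p_j\ge2$. This holds for $j=0$. Suppose $p_{j-1}\ge2$, and suppose for a contradiction that $q_j\le3$. Then $\alpha_{j,i}\le4\tau$ for all $i$, so $\ip{x}{v_j}=\sum_i\alpha_{j,i}/(\omega_i^2\ell)\le12\tau$. The derivative of $g$ along $v_j$ is
\[
3\ep\big[\partial_qG(p_{j-1},q_j)+\partial_pG(p_j,q_{j+1})\big],
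\]
where the second term is omitted if $j=N$. By \eqref{eq:G1} and \eqref{eq:G2}, this is at most $-3\ep$. So for large $R$,
\[
\ip{\nabla h(x)}{v_j}\le-3\ep+12\tau A/R\le-2\ep .
\]
This contradicts \eqref{eq:small}, because $\|v_j\|\le\sqrt3$. Hence $q_j>3$, and \eqref{eq:chain} gives $p_j\ge2$.\qed

\subsection{Proof of Lemma \ref{lem:hidden}}
We may assume that the player is deterministic. Since the coins are fixed, so is the step at which each vector is revealed. Let $\Hs_t$ be the player's view after $t$ steps.

Everything the player learns about a matrix $U=U_{j,i}$ is a product $Ue$ or $U^\top e$ with a vector $e$ that is already known. This includes the revelation of $u_{j,i}=Uu_{j,i-1}$. So $\Hs_t$ determines $U$ on a subspace $E_t(U)$ of dimension at most $\nu$. This subspace is spanned by the vectors to which $U$ was applied and by the answers $U^\top e$. By the invariance of Haar measure and induction on the products, the following holds conditionally on $\Hs_t$. The matrices and the unrevealed $u_{j,0}$ are independent. Each unrevealed $u_{j,0}$ is uniform on the sphere. Each $U$ is uniform among the orthogonal maps that have the known action on $E_t(U)$.

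For a hidden vector $u$ that is unrevealed after $t$ steps, define
\[
\kappa_t(u)=\sup_{\dim W\le\nu}\E\big[\|P_Wu\|^2\,\big|\,\Hs_t\big].
\]
Let $\lambda_t$ be the largest of these numbers, or $0$ if every vector has been revealed. Put $\delta=\nu/(M-\nu)$. It suffices to show that $\E\lambda_t\le(t+1)(\ell+1)\delta$.

An unrevealed $u_{j,0}$ has $\kappa_t(u_{j,0})=\nu/M\le\delta$. Now consider an unrevealed $u=u_{j,i}$ with $i\ge1$, and write $U=U_{j,i}$, $E=E_t(U)$ and $u'=u_{j,i-1}$. The vector $u'$ is a function of $u_{j,0},U_{j,1},\dots,U_{j,i-1}$, so it is independent of $U$ given $\Hs_t$. We have
\[
u=UP_Eu'+UP_{E^\perp}u' .
\]
Given $\Hs_t$ and $u'$, the first term is fixed. The second is uniform on a centered sphere of radius at most $1$, in a subspace of dimension at least $M-\nu$. So the cross term in $\|P_Wu\|^2$ has mean zero, and
\begin{equation}\label{eq:rec}
\kappa_t(u)\le\E\big[\|P_Eu'\|^2\,\big|\,\Hs_t\big]+\delta .
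\end{equation}
If $u'$ is unrevealed, the right-hand side is at most $\kappa_t(u')+\delta$. Otherwise $u$ is the first unrevealed vector, and we put $\zeta_t=\|P_Eu'\|^2$. If this case does not occur, we put $\zeta_t=0$. Applying \eqref{eq:rec} along each block gives
\[
\lambda_t\le\zeta_t+(\ell+1)\delta .
\]

It remains to bound $\zeta_t$. We have $\zeta_0=0$. Suppose that after step $t\ge1$ the first unrevealed vector is $u=u_{j,i}$ with $i\ge1$. Then $u'$ was revealed in step $t$, since otherwise $u$ would have been revealed by now. Given $\Hs_{t-1}$, the $t$th query is fixed. So $E=E_t(U)$ is a function of $U$ alone, and it is therefore independent of $u'$. Hence $\E[\zeta_t\,|\,\Hs_{t-1}]\le\kappa_{t-1}(u')\le\lambda_{t-1}$. We conclude that $\E\lambda_t\le\E\lambda_{t-1}+(\ell+1)\delta$, and the claim follows by induction.\qed

\section{Proof of Lemma \ref{lem:step}}\label{app:step}
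Write $\theta=\gamma L$, $\alpha=\eta/\gamma$ and $\kappa=2\theta^k/(1-\theta^k)$. We need parameters with $\theta<1$, $\theta^k\le1/2$ and
\[
\delta:=2(1-\rho/\gamma)-\alpha-2\kappa>0 .
\]
In general, take $\theta=(1+\rho L)/2$ and $\alpha=1-\rho/\gamma>0$, and choose $k$ so that $\kappa\le\alpha/4$. If $\rho=0$, one can instead take $\theta=1/10$ and $\alpha=k=1$, which gives $\delta=5/9$.

For a random vector $Y$, let $\|Y\|_2=(\E\|Y\|^2)^{1/2}$. Put $s=\gamma\sigma/\sqrt m$. The scaled noise $n_i=\gamma(\tilde F(w^i)-F(w^i))$ satisfies $\|n_i\|_2\le s$. Let $e_i=w^i-z+\gamma F(w^i)$. By \eqref{eq:step},
\[
w^i-w^{i-1}=-e_{i-1}-n_{i-1},\qquad e_i=\gamma\big(F(w^i)-F(w^{i-1})\big)-n_{i-1}.
\]
So $\|e_i\|_2\le\theta\|e_{i-1}\|_2+2s$. Since $e_0=\gamma F(z)$, we get $\|e_k\|_2\le\theta^k\gamma\|F(z)\|+2s/(1-\theta)$.

Let $\phi=\gamma\|F(w)\|_2$. From $z-w=\gamma F(w)-e_k$ we have $\|w-z\|_2\le\phi+\|e_k\|_2$. Assumption \ref{as:L} then gives $\gamma\|F(z)\|\le2\phi+\|e_k\|_2$. Substituting this above and using $\theta^k\le1/2$, we obtain
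\begin{equation}\label{eq:ek}
\|e_k\|_2\le\kappa\phi+bs,\qquad\|w-z\|_2\le(1+\kappa)\phi+bs,\qquad\text{where } b=4/(1-\theta).
\end{equation}
By Assumption \ref{as:minty} at the point $w$,
\[
\gamma\,\E\ip{F(w)}{z-z^*}=\gamma\,\E\ip{F(w)}{w-z^*}+\gamma\,\E\ip{F(w)}{\gamma F(w)-e_k}\ge(1-\rho/\gamma)\phi^2-\phi\|e_k\|_2 .
\]
The noise $n_k$ has mean zero given $w$. Therefore
\begin{align*}
\E\|z'-z^*\|^2-\|z-z^*\|^2
&\le-2\alpha\gamma\,\E\ip{F(w)}{z-z^*}+\alpha^2(\phi^2+s^2)\\
&\le-\alpha\delta\phi^2+2\alpha b\,s\phi+\alpha^2s^2
\ \le\ -\frac{\alpha\delta}{2}\phi^2+\Big(\frac{2\alpha b^2}{\delta}+\alpha^2\Big)s^2 .
\end{align*}
By \eqref{eq:ek}, $\E\|w-z\|^2\le2(1+\kappa)^2\phi^2+2b^2s^2$. Since $s^2\le\sigma^2/(mL^2)$, the lemma follows with $c_0=\alpha\delta/(4(1+\kappa)^2)$.\qed

\section{Proof of Theorem \ref{thm:con}}\label{app:con}
We first recall the standard inequality for the step \eqref{eq:peg} \cite{Kor76,Nem04}. For $u\in\Z$, the two projections give $\ip{z-\gamma F(w)-z'}{u-z'}\le0$ and $\ip{z-\gamma F(z)-w}{z'-w}\le0$. Adding them,
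\begin{align}
2\gamma\ip{F(w)}{w-u}&\le\|z-u\|^2-\|z'-u\|^2-\|w-z\|^2-\|w-z'\|^2+2\gamma\ip{F(w)-F(z)}{w-z'}\nonumber\\
&\le\|z-u\|^2-\|z'-u\|^2-\tfrac34\|w-z\|^2 .\label{eq:kor}
\end{align}
Define $V_s$ and $X_s$ by \eqref{eq:VP}, and write $w_{s,t}$ for the point $w_t$ of epoch $s$. Use \eqref{eq:kor} to bound each $\|z_t-u\|^2$ in \eqref{eq:var}, and sum over the epochs. With $b_t=1+(K-1-t)/K\ge1$, this gives
\[
\sum_{s<S}\big(V_s+\tfrac34X_s\big)+2\gamma\sum_{s<S}\sum_{t<K}b_t\ip{F(w_{s,t})}{w_{s,t}-u}\le3\|a_0-u\|^2\le3D^2 .
\]
If $V_s+X_s>4D^2/S$ for every $s$, then the double sum is negative for every $u\in\Z$. This is item 2.

Otherwise, fix an epoch with $V_s+X_s\le4D^2/S$, and write $\bar w=\bar w_s$. For $u\in\Z$,
\[
\ip{F(\bar w)}{\bar w-u}=\frac1K\sum_t\ip{F(w_t)}{w_t-u}+\Big\langle F(\bar w)-\frac1K\sum_tF(w_t),\,\bar w-u\Big\rangle-\frac1K\sum_t\ip{F(w_t)-F(\bar w)}{w_t-\bar w}.
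\]
By \eqref{eq:kor} and \eqref{eq:spread}, the first term is at most
\[
\frac LK\big(\|z_0-u\|^2-\|z_K-u\|^2\big)\le\frac{2LD}{K}\|z_0-z_K\|\le\frac{6LD^2}{K\sqrt S}.
\]
By \eqref{eq:jensen}, the second is at most $4\Lambda D^3/S$. By Assumption \ref{as:L} and \eqref{eq:spread}, the third is at most $8LD^2/S$ in absolute value. This is item 1.

If $z^*\in\Z$ satisfies \eqref{eq:minty} on $\Z$, then item 2 fails at $u=z^*$. The stated rate follows with $K=\lceil T^{1/3}\rceil$ and $S=\lceil T^{2/3}\rceil$.\qed

\section{Lower bound for operators with bounded derivatives of all orders}\label{app:smooth}
The third derivative of the operator used in Theorem \ref{thm:lb} grows as $\ep\to0$. For general operators this can be avoided. A \emph{span method} starts at $0$ and chooses each query, and its output, in the span of the earlier answers.

\begin{proposition}
There are constants $c,L_1,L_2,\dots>0$ with the following property. For every $0<\ep\le c$ there is a $C^\infty$ operator $F$, with a Minty point in the unit ball and with $i$th derivative bounded by $L_i$ for all $i\ge1$, on which every span method needs at least $c\,\ep^{-3/2}$ exact queries to reach $\|F\|\le\ep$.
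\end{proposition}

\begin{proof}
Let $\tau=8\sqrt\ep\le1/2$, $\ell=\lfloor\tau/(4\ep)\rfloor$ and $N=\lfloor1/(3\tau^2)\rfloor$. Take $B$ and $v_j$ as in Section \ref{sec:lb} and Appendix \ref{app:lb}, with $M=1$ and $u_{j,0}=U_{j,i}=1$. We now let the coordinates of $x$ and $y$ be complex, and use the real part of the Hermitian inner product. With $\mathrm i=\sqrt{-1}$ and the convention $x_{0,\ell}=\tau$, define
\[
F(x,y)=\mathrm i\,\big(B^\top y+\Gamma(x),\ Bx\big),\qquad
\Gamma(x)_{j,0}=\tanh(\operatorname{Re}x_{j-1,\ell})\,\frac{x_{j,0}-\tau}{\sqrt{1+|x_{j,0}-\tau|^2}},
\]
and let the other coordinates of $\Gamma$ be zero. The nonzero coordinates of $\Gamma$ depend on disjoint sets of variables and have bounded derivatives. So the derivatives of $F$ are bounded independently of $\ep$.

Let $z^*=(\tau\sum_jv_j,0)$, which has norm at most $1$. The map $(x,y)\mapsto(B^\top y,Bx)$ is Hermitian and vanishes at $z^*$. Each $\Gamma_{j,0}$ is a real multiple of the corresponding coordinate of $z-z^*$. Hence $\ip{F(z)}{z-z^*}=0$ for all $z$, and $z^*$ is a Minty point.

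Suppose $\|F(x,y)\|\le\ep$. As in \eqref{eq:chain}, $|x_{j,\ell}-x_{j,0}|\le\ell\ep\le\tau/4$. Multiplying $F_x$ by $v_j^\top$ gives $|\Gamma_{j,0}|\le\sqrt3\,\ep$. If $\operatorname{Re}x_{j-1,\ell}\ge\tau/2$, the first factor of $\Gamma_{j,0}$ is at least $\tau/4$. The second factor then has modulus at most $4\sqrt3\,\ep/\tau<\tau/8$. This forces $|x_{j,0}-\tau|\le\tau/4$, and so $\operatorname{Re}x_{j,\ell}\ge\tau/2$. By induction, $x_{N,\ell}\ne0$.

Order the complex coordinates as $x_{1,0},y_{1,1},x_{1,1},\dots,y_{1,\ell},x_{1,\ell},x_{2,0},\dots,x_{N,\ell}$. If $z$ is supported on the first $t$ of them, then $F(z)$ is supported on the first $t+1$. So a span method needs $N(2\ell+1)=\Omega(\ep^{-3/2})$ queries to make $x_{N,\ell}$ nonzero.
\end{proof}

\end{document}
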